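\documentclass[reprint,onecolumn,aps,pra,amsmath,amssymb,nofootinbib]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Obf}{\mathsf{Obf}}
\newcommand{\Avg}{\operatorname{Avg}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\pBQP}{\mathsf{PromiseBQP}}
\newcommand{\pBPP}{\mathsf{PromiseBPP}}
\newcommand{\pPpoly}{\mathsf{PromiseP/poly}}
\newcommand{\GG}{\mathbb{G}}

\begin{document}

\title{Advantage of Quantum Machine Learning on Classically Prepared Data\\ from Worst-Case Computational Advantages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An advantage of quantum machine learning (QML) is most convincing when a classical party prepares the data and grades the predictions.
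Tasks of this kind have come from problems with special algebraic structure, whereas general quantum speedups have given tasks whose labels take a quantum computer to produce.
Here we construct a single supervised learning task whose data are prepared classically, which a quantum computer learns efficiently, and on which no classical learner beats random guessing unless every efficient quantum decision procedure can be simulated classically in the worst case.
This task therefore shows an advantage of QML if any task with classical data and binary labels does.
We assume subexponentially secure indistinguishability obfuscation of classical circuits and learning with errors.
The main ingredient is a classically computable encoding of an arbitrary quantum decision circuit that reveals its answer and nothing else, with a security proof that uses no oracle.
The same encoding gives indistinguishability obfuscation of pseudo-deterministic quantum circuits in the plain model, which had been open under these assumptions.
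\end{abstract}

\maketitle

\textit{Introduction.}---
A basic problem in the theory of quantum machine learning (QML) is to determine which quantum speedups can be turned into speedups for supervised learning with classical data.
The conversion is not automatic, since samples can let a classical learner predict a function that it cannot compute~\cite{huang}.
The problem also has a practical side.
Someone must label the data and grade the predictions, and a skeptic can play this role only if it needs no quantum computer.

The known separations fall into two groups.
Those based on factoring and discrete logarithms~\cite{servedio,liu} allow classical data preparation, a property under which computational and learning advantages coincide~\cite{perez}, but they rest on particular algebraic problems.
Those based on general quantum computation~\cite{yamasaki,gyurik,molteni24} assume hardness against nonuniform algorithms and give up classical data preparation.
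In particular, Yamasaki, Isogai, and Murao~\cite{yamasaki} obtain a learning task from any \textit{quantumly advantageous function}, that is, any distributional problem in $\mathsf{HeurFBQP}\setminus\mathsf{HeurFBPP/poly}$.
Their protocol needs a source of hard inputs and a quantum computer to label them.
They remove the quantum computer only when the function inverts a classically one-way permutation.
There is also evidence that labeled uniform samples of a $\mathsf{BQP}$-complete function cannot be generated classically~\cite{molteni25}.

What is missing is a way for a classical party to plant a known answer in a generic hard quantum computation.
Ilango and Lombardi~\cite{ilango} use classical indistinguishability obfuscation (iO) to do this for the white-box Simon problem.
Gheorghiu, Gupte, Havl\'i\v{c}ek, and Liu~\cite{gghl} observe that it is possible in general if one assumes a classical obfuscator for \textit{quantum} circuits.
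However, the known general obfuscators for quantum circuits are proved secure only relative to oracles~\cite{bm,bkny,bbv,bgms} or under new assumptions about quantum circuits~\cite{gghl}, and removing the oracle is a recognized open problem~\cite{barhoush}.
Quantum garbled circuits~\cite{by} need no oracle, but they are quantum states.
The recent non-interactive verification protocol of Ref.~\cite{chen} needs none either, but its verifier cannot predict the prover's message and so obtains no label.

In this work, we construct such an encoding from iO for classical circuits and learning with errors (LWE).
We use it to give one explicit learning task, with entirely classical data preparation, that exhibits an advantage of QML exactly when $\pBQP\neq\pBPP$.
Neither cryptographic assumption is known to imply this separation.

\textit{Formulation of learning tasks.}---
We work in the probably approximately correct (PAC) model (see Methods).
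Consider quantum circuits made of NOT, Toffoli, and Hadamard gates, which are universal for quantum decision problems~\cite{aharonov}.
A circuit $Q$ \textit{has value} $b\in\{0,1\}$ if, started in the all-zero state, it outputs $b$ with probability at least $2/3$.
Its size is the number of gates plus the number of qubits.
We identify a bit $b$ with the trivial circuit that outputs $b$.
The cryptographic assumptions are stated precisely as Assumption~\ref{as} in Appendix~\ref{app:setting}.

\begin{theorem}[Classical encoding of quantum computation]\label{thm:enc}
Under Assumption~\ref{as}, there are a classical randomized algorithm $\Enc_N$ and a quantum algorithm $\Dec_N$, both running in time $\poly(N)$, such that the following hold for all large $N$ and every circuit $Q$ of size at most $N$ with a value $b$.
\begin{enumerate}
\item On every possible output of $\Enc_N(Q)$, the algorithm $\Dec_N$ returns $b$ with probability at least $1-2^{-N}$.
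\item No circuit of size $2^N$ distinguishes $\Enc_N(Q)$ from $\Enc_N(b)$ with advantage more than $2^{-N}$.
\end{enumerate}
The distinguisher may be quantum if Assumption~\ref{as} holds against quantum circuits.
\end{theorem}

Let $\mathcal D_N$ be the distribution of
\begin{equation}\label{eq:data}
x=(\Enc_N(y_1),\ldots,\Enc_N(y_N))
\end{equation}
for uniform $y\in\mathbb F_2^N$.
By the first property, $x$ determines $y$, and we write $f_N(x)=y$.
Following Ref.~\cite{yamasaki}, we use $f_N$ as a feature map and define the concept class $\mathcal C_N=\{c_s\}_{s\in\mathbb F_2^N}$ by
\begin{equation}\label{eq:concept}
c_s(x)=f_N(x)\cdot s\in\mathbb F_2 .
\end{equation}
The task encodes only trivial circuits, so its definition refers to no hard quantum computation.

\textit{Advantage of QML from worst-case computational advantages.}---
Our result on learning is as follows.

\begin{theorem}[A complete task with classical data preparation]\label{thm:main}
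Suppose that Assumption~\ref{as} holds.
Given $s$, samples $(x,c_s(x))$ with $x\sim\mathcal D_N$ can be generated in classical polynomial time, and $\mathcal C_N$ is quantumly efficiently learnable under $\mathcal D_N$.
If a classical polynomial-time algorithm, given uniform $s$ and $x\sim\mathcal D_N$, outputs $c_s(x)$ with probability $1/2+1/\poly(N)$ for all large $N$, then $\pBQP=\pBPP$.
Moreover, the following are equivalent.
\begin{enumerate}
\item $\pBQP\neq\pBPP$.
\item Some binary concept class, under some distribution, is quantumly but not classically efficiently learnable from classical samples.
\item $\mathcal C_N$ is not classically efficiently learnable under $\mathcal D_N$.
\end{enumerate}
Likewise, a quantumly advantageous function exists if and only if $\pBQP\not\subseteq\pPpoly$, and in that case $f_N$ is one under $\mathcal D_N$.
\end{theorem}

The last statement is a worst-case to average-case reduction for quantum polynomial time with a classically samplable hard distribution.
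It is consistent with the obstruction of Ref.~\cite{molteni25}, which inverts the data generator with an $\mathsf{NP}$ oracle, because our reduction applies only to computationally bounded solvers.

\textit{Further consequences.}---
The concepts in~\eqref{eq:concept} are classically hard even to evaluate.
Theorem~\ref{thm:concepts} in Appendix~\ref{app:learning} gives a second task in which the advantage lies entirely in training.
Its concepts are Boolean circuits sampled classically, its inputs are uniform, and the quantum learner outputs the target circuit itself.

The encoding also gives obfuscation of quantum programs.
A quantum circuit with a classical input is \textit{pseudo-deterministic} if it has a value for every input.

\begin{corollary}[Quantum obfuscation in the plain model]\label{cor:qio}
Under Assumption~\ref{as}, pseudo-deterministic quantum circuits have an indistinguishability obfuscator that runs in classical polynomial time and outputs a classical string.
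It is secure against quantum distinguishers if the assumption is.
\end{corollary}

\textit{Protocol for preparing the sample data.}---
In the two-party demonstration of Ref.~\cite{yamasaki}, a party $A$ prepares data and a party $B$ learns from them.
In our protocol, $A$ picks $s$ uniformly.
For each sample, $A$ picks $y$, computes $x$ by~\eqref{eq:data}, and attaches the label $y\cdot s$.
Test inputs are generated in the same way with their labels withheld.
The party $B$ decodes the features, solves for $s$ by Gaussian elimination, and predicts the test labels.
Thus $A$ is classical throughout and need not know a hard instance, or even which quantum problem is classically hard.

\textit{Discussion and outlook.}---
Under Assumption~\ref{as}, every superpolynomial quantum speedup for a decision problem leads to an advantage of QML that a classical party can set up and check.
Some cryptographic hardness is unavoidable, since inverting a classical data generator reveals the labels.
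Our assumption is nevertheless strong.
The known construction of iO from well-founded assumptions~\cite{jls} uses bilinear maps, which Shor's algorithm breaks, and iO secure against quantum computers currently has only candidate constructions.
Our theorems apply to any instantiation.
The polynomials in the construction are also far too large for experiments.
It remains open whether LWE alone suffices, and whether the method extends to circuits with quantum inputs, which is the setting of the barrier in Ref.~\cite{barhoush}.

\section*{Methods}

\textit{PAC learning model.}---
A class is quantumly (classically) efficiently learnable under a distribution if, for every target concept, a quantum (classical) algorithm uses random labeled samples to output, with probability $1-\delta$, a hypothesis of error at most $\epsilon$.
Both learning and evaluating the hypothesis must take time $\poly(N,1/\epsilon,1/\delta)$ on the same type of computer.
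As in Ref.~\cite{yamasaki}, evaluation may fail with probability $\delta$ and on an $\epsilon$ fraction of the inputs.

\textit{Outline of the proof of Theorem~\ref{thm:enc}.}---
We write a quantum circuit as classical reversible steps alternating with Hadamard layers.
The encoder masks and obfuscates the classical steps.
The decoder runs them in superposition and applies the Hadamard layers itself.
Since iO protects only changes that preserve a classical truth table, it does not by itself respect identities that rely on interference.

The first step of the proof makes the simplest such identity, $HH=1$, undetectable.
We attach an auxiliary register to each pair of consecutive layers.
In the proof, this register stores the image of a qubit and a random offset under an LWE-based function.
If the function is injective, the program can be rewritten so that the qubit skips both layers.
If it is two-to-one, the program can be rewritten so that the qubit passes through both.
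The two cases are indistinguishable.

The second step shows that this move and the symmetries of the masks suffice to erase a whole computation.
We rewrite the circuit while traversing its tree of computational paths depth first.
This takes exponentially many steps, but every intermediate circuit has polynomial size, and the last one depends only on the acceptance amplitude.
The number of steps does not depend on the security parameter, which can therefore be chosen to absorb the loss.

Several ingredients come from earlier work.
Injective and two-to-one modes are from Refs.~\cite{bcmvv,mahadev}.
Shmueli and Zhandry~\cite{sz} combine obfuscated permutations, hidden affine maps, and two-to-one functions to build one-shot signatures.
The masks follow Kilian's randomization~\cite{kilian}, the traversal is that of $\mathsf{BQP}\subseteq\mathsf{PSPACE}$~\cite{bv}, and the averaging circuit is a linear combination of unitaries~\cite{cw}.
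Local equivalences are used for classical obfuscation in Refs.~\cite{jj,ccmr}, and equational rules for permutations with a Hadamard gate are studied in Ref.~\cite{fhk}.
The new steps are Lemmas~\ref{lem:moves} and~\ref{lem:rules} and the rewriting in Appendix~\ref{app:rewrite}.

\appendix
\section*{Appendices}

Appendix~\ref{app:setting} states the assumptions and standard tools.
Appendix~\ref{app:enc} proves Theorem~\ref{thm:enc}.
Appendix~\ref{app:learning} derives the results on learning and obfuscation.

\section{Setting and definition}\label{app:setting}

\subsection{Cryptographic assumptions}

Distinguishers are nonuniform circuits, either classical throughout or quantum throughout.
Two distributions with security parameter $\kappa$ are \textit{subexponentially indistinguishable} if, for a constant $\varepsilon>0$ and all large $\kappa$, circuits of size $2^{\kappa^\varepsilon}$ have advantage at most $2^{-\kappa^\varepsilon}$.

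\begin{assumption}\label{as}
(i) (iO~\cite{barak}) A classical randomized polynomial-time algorithm maps every Boolean circuit to one computing the same function, and its outputs on two equivalent circuits of the same polynomial size are subexponentially indistinguishable.

(ii) (LWE~\cite{regev}) For a constant $\varepsilon'>0$, the modulus $q=2^{\lfloor d^{\varepsilon'}\rfloor}$, an efficiently samplable error distribution on $\{-d,\ldots,d\}$, and every $m=\poly(d)$, the pair $(\mathbf A,\mathbf Au+e)$ is subexponentially indistinguishable from uniform with security parameter $d$.
Here $\mathbf A\in\mathbb Z_q^{m\times d}$ and $u\in\mathbb Z_q^d$ are uniform, and $e$ has independent error coordinates.
\end{assumption}

LWE gives subexponentially secure pseudorandom functions (PRFs) that are \textit{puncturable}~\cite{sw}.
That is, for any set of at most two inputs, there is a punctured key that evaluates the function elsewhere, and given this key the omitted values are indistinguishable from uniform.
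A primitive has \textit{strength} $k$ if circuits of size $2^k$ have advantage at most $2^{-k}$.
A security parameter $\poly(k)$ achieves this, and we always have $2N\le k\le\poly(N)$.

An \textit{efficient} map is one computed by a circuit whose size is at most a fixed polynomial in $N$.
Before obfuscation, all programs are padded to a common polynomial size that bounds every program in the proof.
The \textit{cost} of changing a randomly generated program is the largest advantage of a circuit of size $2^N$ between the obfuscations before and after the change.
Costs add along a sequence of changes.

\subsection{Standard tools}

The next four lemmas are versions of known techniques~\cite{mahadev,sw,cltv,waters}.

\begin{lemma}[Two modes]\label{lem:modes}
Given $k$ and $\rho$, there are a group $\GG=\mathbb Z_q^d\times\mathbb Z_B^m$, with $q,B$ powers of two and $d,m,\log q\le\poly(k,\rho)$, and two ways to sample an efficient function $g:\{0,1\}\times\GG\to\mathbb Z_q^m$ with a trapdoor.
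Call $x=(u,e)\in\GG$ \emph{good} if no coordinate of $e$ has its $\rho$ leading bits all equal to $1$.
\begin{enumerate}
\item In the injective mode, $g$ is injective and efficiently invertible with the trapdoor.
\item In the claw mode, the same holds for $g(0,\cdot)$, and there is $\sigma\in\GG$ with $g(1,x)=g(0,x+\sigma)$ for all good $x$.
\end{enumerate}
Without the trapdoor, the two modes can be distinguished only with advantage $O(2^{-k})$.
\end{lemma}

\begin{proof}
Let $m=3(d+1)\log q$, and let $B$ be the least power of two with $B\ge2^{\rho+1}d$.
Take $d\ge k$ so large that LWE has strength $k$ and $B\le q/(4m)$.
Put $g(b,(u,e))=\mathbf Au+e+b\mathbf a$, reading $e$ in $\{0,\ldots,B-1\}^m$.
The gadget trapdoor of Ref.~\cite{mp} samples a matrix with $m$ rows and at most $d+1$ columns, within statistical distance $2^{-d}$ of uniform, and recovers any vector from its product with this matrix plus an error of sup norm below $q/(4m)$.
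In the injective mode, sample $(\mathbf A\,|\,\mathbf a)$ in this way.
In the claw mode, sample $\mathbf A$ in this way and put $\mathbf a=\mathbf Au_0+e_0$, where $u_0$ is uniform and $e_0\in[0,2d]^m$ is an LWE error shifted by $d$.
Take $\sigma=(u_0,e_0)$.
Adding $e_0$ to a good $e$ causes no wraparound modulo $B$.
In both modes, $(\mathbf A,\mathbf a)$ is indistinguishable from uniform.
\end{proof}

\begin{lemma}[Hidden triggers]\label{lem:trigger}
There is $\rho(k)=\poly(k)$ with the following property.
If a program depends on a uniform $\beta\in\{0,1\}^{\rho(k)}$ only through tests of equality with $\beta$, and iO has strength $k$, then making all these tests fail costs $O(2^{-k})$.
\end{lemma}

\begin{proof}
Use the claw mode of Lemma~\ref{lem:modes} with parameters $(k,2k)$.
Set $\rho(k)=\log|\GG|$ and $\Gamma=g(0,\cdot)$.
For uniform $\beta$, the value $\Gamma(\beta)$ has the same distribution as $\Gamma(\beta+\sigma)$, which equals $\mathbf a+\Gamma(\beta)$ except with probability $m2^{-2k}$.
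Hence $\Gamma(\beta)$ is indistinguishable from uniform given $\mathbf A$.
Replace each test $h=\beta$ by the equivalent test $\Gamma(h)=\Gamma(\beta)$, and then replace $\Gamma(\beta)$ by a uniform vector.
This vector lies in the image of $\Gamma$ with probability at most $q^d(4m)^{-m}\le2^{-k}$.
Otherwise all the tests fail, and iO removes them.
\end{proof}

In the next two lemmas, $y$ ranges over strings of a fixed length at most $\ell$, and iO and the PRFs have strength $\ell+k$.

\begin{lemma}[Tables]\label{lem:table}
Let $\pi$ be an efficient permutation.
Let $D,D'$ be efficient samplers such that, for every $y$, circuits of size $2^{2N}$ distinguish $D(y)$ from $D'(y)$ with advantage $O(2^{-\ell-k})$.
If a program uses a PRF $R$ only through the table $y\mapsto D(y;R(\pi y))$, then replacing this table by $y\mapsto D'(y;R(y))$ costs $O(2^{-k})$.
\end{lemma}

\begin{proof}
Take an independent PRF $R'$.
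Hybrid $i$ uses $D'(y;R'(y))$ for $y<i$ and the old table for $y\ge i$.
To reach the next hybrid, hardwire the entry at $i$, puncture $R$ at $\pi i$ and $R'$ at $i$, make the coins of this entry uniform, switch from $D$ to $D'$, and undo the other steps using $R'(i)$.
Each of the at most $2^\ell$ transitions costs $O(2^{-\ell-k})$.
\end{proof}

For PRFs $R_1,R_2$, where $R_1$ has $2\ell+k$ output bits, put $\bar E(p)=(R_1(p),\,p\oplus R_2(R_1(p)))$.
This map is injective.
Its inverse unmasks $p$, checks the first component, and fails if the check fails.
We call $E(y)=\bar E((0,y))$ the \textit{name} of $y$.

\begin{lemma}[Names]\label{lem:name}
Let $\pi$ be a permutation such that $\pi$ and $\pi^{-1}$ are efficient.
If a program uses $R_1,R_2$ only through $E$ and $E^{-1}$, then replacing $E$ by $E\circ\pi$ costs $O(2^{-k})$.
\end{lemma}

\begin{proof}
We first exchange the values of $\bar E$ at two strings $p_0,p_1$.
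Puncture $R_1$ at these strings, hardwire $r_b=R_1(p_b)$, and make $r_0,r_1$ uniform.
Except with probability $O(2^{-\ell-k})$, they differ from each other and from all other values of $R_1$.
We may then hardwire the two values $\bar E(p_b)$, let the inverse fail on every other string that starts with $r_0$ or $r_1$ or unmasks to $p_0$ or $p_1$, and puncture $R_2$ at $\{r_0,r_1\}$.
After making $R_2(r_0),R_2(r_1)$ uniform, the two hardwired values are independent and uniform, and the rest of the program depends on them symmetrically.
Exchange them and undo the previous steps, at total cost $O(2^{-\ell-k})$.

An efficient involution $\tau$ is applied one transposition at a time, through the efficient involutions ``apply $\tau$ to $p$ if $\min(p,\tau p)<i$.''
Finally, $(0,y)\mapsto(0,\pi y)$ is realized by two involutions: the exchange $(0,y)\leftrightarrow(1,\pi y)$ and the flip of the first bit.
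\end{proof}

\section{Classical encoding of quantum computation}\label{app:enc}

\subsection{Obfuscation of schedules}

A \textit{signed map} is a linear operator that sends each basis vector to $0$ or to $\pm$ a basis vector, injectively where it is nonzero.
It is described by Boolean circuits for itself and its transpose.
It is a \textit{signed permutation} if no basis vector is sent to $0$.
Given a split of the qubits into registers $(y,v)$, a signed permutation $\gamma$ is \textit{affine in $v$} if
\begin{equation}\label{eq:affine}
\gamma\ket{y,v}=(-1)^{b_y\cdot v+c_y}\ket{\pi y,\ \Lambda_yv+a_y},
\end{equation}
with $\pi$ a permutation and each $\Lambda_y$ invertible over $\mathbb F_2$.
Let $H_v$ be the Hadamard transform on $v$.
Then $\hat\gamma=H_v\gamma H_v$ is also affine in $v$, since it sends $\ket{y,v}$ to $(-1)^{a_y\cdot v'+c_y}\ket{\pi y,v'}$ with $v'=\Lambda_y^{-\top}(v+b_y)$.
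It is efficient when $\gamma$ is.

A \textit{schedule} on $n$ logical qubits is a sequence $\mathsf S=(P_0,A_1,P_1,\ldots,A_T,P_T)$ of efficient signed maps $P_t$ and sets $A_t$ of at most two qubits.
It represents the operator
\[
[\mathsf S]=P_TH_{A_T}\cdots P_1H_{A_1}P_0 .
\]
Fix $n,T,k\le\poly(N)$.
Take $\GG$ from Lemma~\ref{lem:modes} with parameters $(k,\rho(k))$, and put $\mu=2(m\log q+2T+1)$.
We obfuscate $\mathsf S$ in two stages.

\textit{Guards.}---
For $t=0,\ldots,T$, add a register $x_t\in\GG$, called an offset, and a register $w_t$ of $\mu$ ancillas.
The first $\alpha_t$ ancillas of $w_t$ are \textit{active}, where
\begin{equation}\label{eq:active}
\alpha_0=\mu/2,\qquad \alpha_{t-1}+|A_t|+\alpha_t=\mu .
\end{equation}
Since $|\alpha_t-\mu/2|\le2T$, both $\alpha_t$ and $\mu-\alpha_t$ exceed $m\log q$.
\textit{Layer} $t$ consists of $A_t$ and the active ancillas of $w_{t-1}$ and $w_t$, so it has exactly $\mu$ qubits.
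If $P_t\ket z=\varsigma\ket{z'}$ with $\varsigma\in\{0,\pm1\}$, define
\begin{equation}\label{eq:F}
F_t\ket{z,x,w}=\varsigma\cdot\mathbf 1[w_{t-1}=w_{t+1}=0]\,\ket{z',x',w},
\qquad x'_{t\pm1}=x_{t\pm1}+R_t^{\pm}(z',x_t,w_t).
\end{equation}
The other offsets are unchanged, the $R_t^\pm$ are independent PRFs with values in $\GG$, and terms with index $-1$ or $T+1$ are omitted.
Each $F_t$ is an efficient signed map.

\textit{Masks.}---
For $1\le t\le T$, split all qubits as $(y,v)$, where $v$ is layer $t$.
The mask $\mathcal M_t$ acts as in~\eqref{eq:affine}, with the name $E_t(y)$ in place of $\pi y$.
Its coefficients $(\Lambda_y,a_y,b_y,c_y)$ are sampled with coins given by a PRF of $y$.
All keys are independent.
Let $\ell$ be the total number of qubits before masking.
The PRFs and iO have strength $\ell+k$.
On uniform coins, the coefficients are uniform up to statistical distance $2^{-\ell-k}$, and $\Lambda_y$ is always invertible.
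Let $\mathbf H$ be the Hadamard transform on the last $\mu$ qubits, and define the signed map $\hat{\mathcal M}_t$ by $\mathbf H\mathcal M_t=\hat{\mathcal M}_tH_v$.
With $\hat{\mathcal M}_0=\mathcal M_{T+1}=1$, put
\[
\tilde F_t=\mathcal M_{t+1}F_t\hat{\mathcal M}_t^{\top}.
\]
We define $\Obf(\mathsf S)$ as the iO of one program that evaluates $\tilde F_t$ and $\tilde F_t^\top$ on basis strings for $t<T$, and for $t=T$ only reports whether $\tilde F_T$ is nonzero on the given string.

\begin{lemma}[Evaluation]\label{lem:eval}
Given any output of $\Obf(\mathsf S)$, a polynomial-time quantum algorithm accepts with probability exactly $\|[\mathsf S]\ket{0^n}\|^2$.
\end{lemma}

\begin{proof}
Prepare all offsets and the active ancillas of $w_0$ in uniform superposition, and all other qubits in $\ket0$.
Apply $\tilde F_0,\mathbf H,\tilde F_1,\ldots,\mathbf H$, and test the domain of $\tilde F_T$.
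To apply a signed map, measure whether the string is in its domain and reject if not; then compute the image, apply the sign, and erase the input using the transpose.
The masks cancel, since $\hat{\mathcal M}_t^\top\mathbf H\mathcal M_t=H_v$.
The shifts in~\eqref{eq:F} fix the uniform superposition of the offsets.
The ancilla tests always pass: between the two tests of $w_t$, each active ancilla receives two Hadamard gates, and $w_0$ is mapped to $0$ by layer $1$.
What remains is $[\mathsf S]$ acting on the logical qubits.
\end{proof}

\subsection{Undetectable moves}

Consider the following \textit{moves} on schedules, and their reverses.
\begin{enumerate}
\item[(M1)] Replace the circuits describing $P_t$ by equivalent ones.
\item[(M2)] For an efficient $\gamma$ affine in $A_t$, replace $(P_{t-1},P_t)$ by $(\gamma P_{t-1},P_t\hat\gamma^{-1})$.
For a permutation $\omega$ of the qubits, replace $(P_{t-1},A_t,P_t)$ by $(\omega P_{t-1},\omega A_t,P_t\omega^{-1})$.
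\item[(M3)] If $1\le t<T$, $i\notin A_t\cup A_{t+1}$, and $P_t$ is the identity on qubit $i$ tensored with a map on the other qubits, add $i$ to both $A_t$ and $A_{t+1}$.
\end{enumerate}

\begin{lemma}[Security of moves]\label{lem:moves}
If two schedules differ by one move, then changing from one to the other in $\Obf$ costs $\poly(N)2^{-k}$.
\end{lemma}

\begin{proof}
Write $\approx$ for a change of cost $\poly(N)2^{-k}$.
Move (M1) preserves the function computed by the program.

The masks have the following property for arbitrary efficient signed maps $F_t$ that do not depend on the mask keys.
If $\gamma$ is efficient and affine in layer $t$, then
\begin{equation}\label{eq:gauge}
(F_{t-1},F_t)\approx(\gamma F_{t-1},F_t\hat\gamma^{-1}).
\end{equation}
Indeed, this change replaces $\mathcal M_t$ by $\mathcal M_t\gamma$.
At $y$, the latter uses the name $E_t(\pi y)$ and the signed affine map sampled at $\pi y$, composed with a fixed signed affine map.
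Signed affine maps form a finite group, so the composition is again uniform.
Lemmas~\ref{lem:table} and~\ref{lem:name} give~\eqref{eq:gauge}.
Relabeling the qubits together with layer $t$ is a special case, since it only reorders the coordinates within $y$ and within $v$.
This proves the claim for (M2), after reindexing $R_{t-1}^\pm$ by Lemma~\ref{lem:table}.

For (M3), work in the schedule before the move.
Call qubit $i$ together with $x_t$ and $w_t$ the \textit{block}.
Write its content as $(\eta,v)$, where $v$ is the active part of $w_t$, and $\eta$ consists of qubit $i$, the offset $x_t$, and the inactive ancillas.
The key observation is that $F_t$ leaves the block unchanged and reads it only as an input to $R_t^\pm$.

Let $J$ be a partial injection from $\{0,1\}\times\GG$ to contents of the block, efficient in both directions.
Define a program $\mathcal N(J)$ by making two changes before masking.
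After $F_{t-1}$, when $w_t=0$ and qubit $i$ holds $b$, replace the block by $J(b,x_t)$.
Before $F_{t+1}$, apply the inverse replacement.
Either step gives $0$ where it is undefined.
Put
\[
J_0(b,x)=((b,x,0),\,0),\qquad J_1(b,x)=((0,x,0),\,(0,b)).
\]
Then $\mathcal N(J_0)$ is equivalent to the program before the move.
By~\eqref{eq:active}, the move decreases $\alpha_t$ by one and changes no other $\alpha_{t'}$.
Thus, in layers $t$ and $t+1$, it puts qubit $i$ in place of the last active ancilla.
Relabeling these two qubits in both layers and reindexing $R_t^\pm$ shows that the program after the move is $\approx\mathcal N(J_1)$.
It remains to prove $\mathcal N(J_0)\approx\mathcal N(J_1)$, for which we use three facts.

(a) If $\gamma$ is an efficient permutation of the contents of the block that is affine in $v$, then $\mathcal N(J)\approx\mathcal N(\gamma J)$.
To see this, apply~\eqref{eq:gauge} with $\gamma$ at layer $t$ and with $\hat\gamma$ at layer $t+1$.
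This replaces $J$ by $\gamma J$ on both sides and conjugates $F_t$ by $\hat\gamma$.
By the key observation, the conjugation only reindexes $R_t^\pm$, which Lemma~\ref{lem:table} undoes.

(b) Let $\theta_{\sigma,\tau}(b,x)=(b,x+b\sigma+\tau)$.
Then $\mathcal N(J)\approx\mathcal N(J\theta_{\sigma,\tau})$.
Indeed, the change adds $b\sigma+\tau$ to the value of $R_{t-1}^+$ and subtracts it from that of $R_{t+1}^-$.
In each case $b$ is an efficient function of the input to the PRF, in the second case through $P_{t+1}^\top$.
A shifted uniform element is uniform, so Lemma~\ref{lem:table} applies.

(c) Let $J^\circ$ be the restriction of $J$ to good $x$.
If $J=J_0$ or $J=J_1\theta_{\sigma,0}$, then $\mathcal N(J)\approx\mathcal N(J^\circ)$.
Choose $\tau\in\GG$ with uniform $\rho(k)$ leading bits in each $\mathbb Z_B$ coordinate and zeros elsewhere.
The condition that $x+\tau$ is not good is a union of $m$ independent hidden triggers.
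By Lemma~\ref{lem:trigger}, we may restrict $J$ to those $x$ for which $x+\tau$ is good.
This restriction equals $\gamma J^\circ\theta_{0,\tau}$, where $\gamma$ subtracts $\tau$ from the offset in $\eta$.
Facts (a) and (b) remove $\gamma$ and $\theta_{0,\tau}$.

Now take $g$ from Lemma~\ref{lem:modes} and put
\[
J_g(b,x)=\big((g(b,x),0,1),\ (x,0,b)\big),
\]
where the zeros are padding, and the final $1$ of $\eta$ separates these values of $\eta$ from those of $J_0$ and $J_1$.
Both $J_g$ and its inverse are efficient \textit{without} the trapdoor, because the inverse reads $(b,x)$ from $v$ and recomputes $\eta$.

In the injective mode, $J_g=\gamma J_0$.
Here $\gamma$ first adds $(x,0,b)$, read from $\eta$, to $v$ bitwise.
It then applies to $\eta$ the involution $(b,x,0)\leftrightarrow(g(b,x),0,1)$, which is efficient with the trapdoor.

In the claw mode, $J_g^\circ=\gamma'(J_1\theta_{\sigma,0})^\circ$.
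Here $\gamma'$ reads the offset $x'$ from $\eta$ and the last bit $b$ from $v$, and adds the binary representation of $x'-b\sigma$ bitwise to the first field of $v$.
For fixed $\eta$, this string depends only on the single bit $b$, so the operation is affine in $v$.
Then $\gamma'$ applies to $\eta$ the involution $(0,x',0)\leftrightarrow(g(0,x'),0,1)$.
The identity holds because $x'=x+b\sigma$ satisfies $g(0,x')=g(b,x)$ for good $x$.

Combining these identities with (a)--(c), we obtain
\[
\mathcal N(J_0)\approx\mathcal N(J_0^\circ)\approx\mathcal N(J_g^\circ)_{\rm injective}
\approx\mathcal N(J_g^\circ)_{\rm claw}\approx\mathcal N((J_1\theta_{\sigma,0})^\circ)
\approx\mathcal N(J_1\theta_{\sigma,0})\approx\mathcal N(J_1).
\]
The third step is Lemma~\ref{lem:modes}, which applies because $\mathcal N(J_g^\circ)$ uses neither the trapdoor nor $\sigma$.
\end{proof}

\subsection{Rewriting rules}\label{app:rules}

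From now on, ``permutation'' means efficient signed permutation.
Fix a distinguished qubit $\star$, and let $H$ be the Hadamard gate on it.
A \textit{word} is a formal product of permutations and letters $H$, applied from right to left.
It is \textit{even} if it has an even number of letters $H$.
Let $S_j$ swap qubits $\star$ and $j$.
The \textit{support} of a permutation is the set of strings $z$, on the qubits other than $\star$, such that it does not fix both $\ket{0,z}$ and $\ket{1,z}$.
We use the following rules in both directions.
\begin{enumerate}
\item[(W1)] Replace a possibly empty product of adjacent permutations by one with the same operator.
\item[(W2)] Delete $HH$.
\item[(W3)] Replace $HP$ by $\hat PH$ if $P$ is affine in $\star$.
\item[(W4)] Commute $P$ with $HP'H$ if $P$ and $P'$ have disjoint supports.
\item[(W5)] Commute $\Sigma$ with $H\Sigma H$, where $\Sigma$ is $S_j$ controlled on an efficient predicate of the qubits other than $\star$ and $j$.
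\item[(W6)] Delete $P$ or $HPH$ at either end of the word if the support of $P$ does not contain the all-zero string.
\end{enumerate}

We turn an even word $W$ into a schedule $\mathsf S(W)$ as follows.
Add one spare logical qubit $r$.
Let $\Pi$ project onto the strings in which all qubits other than $\star$ and $r$ are zero.
Put $P_0=P_T=1$ and $P_1=P_{T-1}=\Pi$.
Place the letters $H$ in layers $3,4,\ldots$ in order of application, and the permutations in the corresponding maps $P_2,P_3,\ldots$.
All remaining sets $A_t$ are empty, and all remaining maps are the identity.
Words will have polynomially bounded descriptions, and we take $T$ even and larger than a sufficient constant multiple of this bound.

\begin{lemma}[Rules are sequences of moves]\label{lem:rules}
If even words $W,W'$ differ by one rule, then $\mathsf S(W)$ and $\mathsf S(W')$ are connected by $\poly(N)$ moves.
\end{lemma}

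\begin{proof}
Consider more general products of permutations and letters $H_i^+,H_i^-$, where $i$ is any logical qubit.
A placement of such a product puts its Hadamard letters, in order, into distinct layers among $3,\ldots,T-2$, using odd layers for $H_i^+$ and even layers for $H_i^-$.
Permutations cross empty layers by (M2).
If $P_t=P_{t+1}=1$ and $i\notin A_{t+1}\cup A_{t+2}$, a Hadamard gate on $i$ moves from layer $t$ to layer $t+2$ by two uses of (M3): add $i$ to $A_{t+1},A_{t+2}$, and remove it from $A_t,A_{t+1}$.
Moving all letters as early as possible shows that any two placements are connected by $\poly(N)$ moves.
The same step merges adjacent letters of equal sign on different qubits into one layer.
Hence, for either sign, writing $h_i=H_i^\pm$ and $h_i^{-1}=H_i^\mp$, the moves realize (W1) and the identities
\begin{gather}
h_ih_i^{-1}=1,\qquad \omega h_i=h_{\omega i}\,\omega,\qquad
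h_i\gamma=\hat\gamma h_i\quad(\gamma\text{ affine in }i),\label{eq:one}\\
h_ih_j\gamma=\hat\gamma h_jh_i\quad(i\ne j,\ \gamma\text{ affine in }\{i,j\}).\label{eq:two}
\end{gather}
The letters $H$ in $\mathsf S(W)$ have alternating signs, so (W2) and (W3) follow from~\eqref{eq:one}.

Let $\Sigma$ be a swap of $\star$ and $j$ controlled on other qubits.
We claim that the moves realize
\begin{equation}\label{eq:swap}
h_\star\Sigma h_\star^{-1}=h_j\Sigma h_j^{-1}.
\end{equation}
By~\eqref{eq:two}, $h_\star$ and $h_j$ commute, and their product commutes with $\Sigma$.
The left side therefore equals $h_j^{-1}\Sigma h_j$, and it suffices to commute $h_j^2$ with $\Sigma$.
Write $\Sigma$ as three CNOT gates between $\star$ and $j$, each with the additional control.
A gate with target $j$ commutes with $h_j^2$ by~\eqref{eq:one}.
A gate with target $\star$ commutes with $h_\star^2$ by~\eqref{eq:one} and with $h_\star^2h_j^2$ by~\eqref{eq:two}, and hence with $h_j^2$.
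This proves~\eqref{eq:swap}.

For (W4), let $\Sigma$ be $S_r$ controlled on membership in the support of $P'$, and let $P''=S_rP'S_r$.
Then $P'=\Sigma P''\Sigma$, and $P''$ acts as the identity on $\star$.
By~\eqref{eq:swap},
\[
h_\star P'h_\star^{-1}=(h_r\Sigma h_r^{-1})\,P''\,(h_r\Sigma h_r^{-1}).
\]
The permutation $P$ commutes with $h_r^{\pm1}$ by~\eqref{eq:one}, and with $\Sigma$ and $P''$ because the supports of $P$ and $P'$ are disjoint.

For (W5), write $\Sigma=S_j\bar\Sigma$, where $\bar\Sigma$ has the negated predicate.
The product $h_\star\Sigma h_\star^{-1}$ commutes with $\bar\Sigma$ by (W4), and with $S_j$ by~\eqref{eq:swap}.

For (W6), consider the end that is applied first; the other end is symmetric because $T$ is even.
A factor $P$ moves into $P_1$, where $P\Pi=\Pi$.
A factor $HPH$ occupies layers $3$ and $4$.
Since $\Pi$ is the identity on $\star$, (M3) lets us add $\star$ to $A_1,A_2$ and then remove it from $A_2,A_3$.
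Now $P$ moves into $P_1$ and disappears.
Undo the two uses of (M3) and cancel $HH$.
\end{proof}

\subsection{Rewriting a circuit into its amplitude}\label{app:rewrite}

This part uses no cryptography.
Write $W\simeq W'$ if $\poly(N)$ applications of the rules, through words with polynomially bounded descriptions, lead from $W$ to $W'$.
Write $W\equiv W'$ if (W6) is not needed, so that the identity may be used inside a longer word.
All the rules preserve $\bra0W\ket0$.

Let $H_j$ denote the word $S_jHS_j$.
Rules (W1)--(W3) give $H_jH_j\equiv1$, $\omega H_j\equiv H_{\omega j}\,\omega$, and $H_jP\equiv\hat PH_j$ for $P$ affine in $j$.
Rule (W5) with the trivial predicate gives $HH_j\equiv H_jH$, and hence $H_iH_j\equiv H_jH_i$.
A word \textit{leaves a register alone} if all its permutations act as the identity on that register.
It then commutes with $H_j$ for each $j$ in the register.

The support of a word is the union of the supports of its permutations.
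An even word is a product of factors $P$ and $HPH$, so even words with disjoint supports commute by (W1), (W2), and (W4).
Suppose that every permutation of an even word $W$ preserves an efficient condition $\mathcal E$ on the qubits other than $\star$.
Let $W|_{\mathcal E}$ be $W$ with every permutation controlled on $\mathcal E$.
Splitting and reordering the factors gives
\begin{equation}\label{eq:split}
W\equiv W|_{\mathcal E}\,W|_{\neg\mathcal E}.
\end{equation}

\begin{lemma}[Idle gates]\label{lem:idle}
Let $D$ be a register not containing $\star$.
Suppose that the word $U$ leaves $D$ alone, and that the support of the even word $W$ contains no string with $D=0$.
Then $VWU\simeq VU$ and $UWV\simeq UV$ for every word $V$.
\end{lemma}

\begin{proof}
Move $W$ through $U$ one letter at a time.
We have $WH\equiv H(HWH)$.
For a permutation $P$ of $U$, the part $P|_{D=0}$ commutes with $W$, so $WP\equiv P(\bar P^{-1}W\bar P)$ with $\bar P=P|_{D\ne0}$.
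Each step lengthens the moving word by two letters, keeps it even, and keeps its support away from $D=0$.
When it reaches the end, (W6) deletes it factor by factor.
The second claim is symmetric.
\end{proof}

Let $W_\xi$, for $\xi\in\{0,1\}^h$, be even words with equally many letters $H$, written with one permutation before, between, and after these letters.
We pad words on the left with $HH$ when needed.
Add a selector register of $h$ qubits.
Let $\bigoplus_\xi W_\xi$ be the word whose $i$th permutation applies the $i$th permutation of $W_\xi$ when the selector holds $\xi$; these permutations will always be efficient.
With $H_{\rm sel}$ the product of $H_j$ over the selector qubits, define
\[
\Avg_\xi(W_\xi)=H_{\rm sel}\Big(\bigoplus_\xi W_\xi\Big)H_{\rm sel}.
\]
Its amplitude $\bra0\cdot\ket0$ is the mean of the amplitudes of the $W_\xi$.

\begin{lemma}[Substitution]\label{lem:subst}
Replacing one entry $W_\xi$ by $W'_\xi\simeq W_\xi$ changes the average by $\simeq$.
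\end{lemma}

\begin{proof}
By~\eqref{eq:split}, the direct sum is $\equiv Y\,W_\xi|_{{\rm sel}=\xi}$, where $Y$ is supported on the other selector values.
Perform the derivation of $W'_\xi$ with every permutation controlled on ${\rm sel}=\xi$.
An instance of (W1)--(W5) remains an instance of the same rule.
An instance of (W6) inserts or deletes a factor whose support avoids $D=0$, where $D$ consists of all qubits except $\star$ and the selector.
This factor commutes with $Y$, so Lemma~\ref{lem:idle} applies with $U=H_{\rm sel}$.
\end{proof}

Let $K=H_1H_2$ for two data qubits $1$ and $2$, and write $X_i,Z_i$ for the Pauli gates.

\begin{lemma}[Pairs]\label{lem:pairs}
For a one-qubit selector $j$ and even words $V,W,W'$ on the other qubits,
\begin{align}
\Avg(W,W')&\simeq\Avg(W',W),\label{eq:p1}\\
\Avg(W,-W)&\simeq\Avg(1,-1),\label{eq:p2}\\
\Avg(VK,\,VKX_1X_2)&\simeq\Avg(V,\,VX_1X_2).\label{eq:p3}
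\end{align}
\end{lemma}

\begin{proof}
Since $W'\oplus W\equiv X_j(W\oplus W')X_j$, we have $\Avg(W',W)\equiv Z_j\Avg(W,W')Z_j$.
Rule (W6) then gives~\eqref{eq:p1}.
Next, $\Avg(W,-W)\equiv WX_j\equiv W|_{j=1}\,X_j\,W|_{j=1}\simeq X_j$, which does not depend on $W$.
This gives~\eqref{eq:p2}.

For~\eqref{eq:p3}, let $C_{ab}$ be the CNOT from $a$ to $b$, and let $\omega_{ab}$ be the swap.
Put $\Phi=H_jC_{j1}C_{j2}H_j$.
The two sides are $\equiv VK\Phi$ and $\equiv V\Phi$.
Appending $\omega_{j1}$ on the right by (W6) gives $V\Phi\simeq VH_j(C_{j1}C_{j2}\omega_{j1})H_1$.
The permutation in parentheses agrees with $C_{1j}C_{12}$ when qubits $j$ and $2$ are zero.
By Lemma~\ref{lem:idle},
\[
V\Phi\simeq VH_jC_{1j}C_{12}H_1\equiv V\,\mathit{CZ}_{j1}\,C_{12}H_jH_1 .
\]
On the other side, $H_aH_bC_{ab}\equiv C_{ba}H_aH_b$ gives $K\Phi\equiv C_{1j}C_{2j}H_1H_2$.
Appending $\omega_{j2}C_{j1}$ on the right gives $VK\Phi\simeq V(C_{1j}C_{2j}\omega_{j2}C_{1j})H_jH_1$.
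On qubits $(j,1,2)$, the permutation in parentheses maps $(a,b,0)$ to $(a,b,a\oplus b)$.
By Lemma~\ref{lem:idle},
\[
VK\Phi\simeq V\,C_{j2}\,C_{12}H_jH_1 .
\]
The gates $\mathit{CZ}_{j1}$ and $C_{j2}$ are supported on $j=1$, and $V$ leaves $j$ alone.
Lemma~\ref{lem:idle} deletes both, and the two words become equal.
\end{proof}

Now let
\begin{equation}\label{eq:form}
U=G_LK\cdots G_2KG_1K,\qquad a=\bra0U\ket0,
\end{equation}
where $L\le\poly(N)$ and the $G_t$ are permutations on the data qubits.
Put $U_t=G_LK\cdots G_{t+1}K$ and $U_L=1$.
For $v=\pm\ket z$, the \textit{term} $[t,v]$ of level $t$ is the word $U_t(\pm X^z)$.
By (W6), $U_tP\simeq[t,v]$ for every permutation $P$ on the data with $P\ket0=v$.
We call the terms $[L,\pm\ket0]=\pm1$ \textit{units}, and a pair of opposite units a \textit{blank}.

A \textit{list} consists of $2^{L+3}$ terms, assigned to the selector values in Gray-code order.
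We describe it by its runs of equal terms, so its average has a polynomial description when it has $O(L)$ runs.
Fix an order on terms in which $+1$ comes first.
Let $\mathcal W(U)$ be the average of the sorted list with $2^{L+1}$ copies of $U=[0,\ket0]$ and $3\cdot2^L$ blanks.
Let $\mathcal W_a$ be the average of the sorted list of units in which $+1$ occurs $2^L(4+a)$ times; this is an integer because the entries of $K$ are $\pm1/2$.
Both words have amplitude $a/4$.

\begin{lemma}[Reduction to the amplitude]\label{lem:dfs}
The word $\mathcal W(U)$ can be rewritten into $\mathcal W_a$ by $8^L\poly(N)$ applications of the rules, through words with descriptions of size $\poly(N)$.
\end{lemma}

\begin{proof}
Adjacent positions of a list differ in one selector qubit $j$.
After reordering $H_{\rm sel}$, the average of the list is an average, over the other selector qubits, of averages over $j$.
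By Lemma~\ref{lem:subst}, we may therefore apply Lemma~\ref{lem:pairs} to any two adjacent entries.
Using~\eqref{eq:p1}, we can bring any two entries together, rewrite them, and sort again.
This takes $O(2^L)$ adjacent exchanges and creates only $O(1)$ additional runs.
We may thus treat the list as a multiset, as long as it has $O(L)$ distinct terms.

We first show how to \textit{expand} two copies of $[t,v]$, for $t<L$, and one blank into four terms of level $t+1$.
Let $v'=X_1X_2v$.
By~\eqref{eq:p2}, the blank becomes $([t,v'],[t,-v'])$.
Regroup the four entries into the two pairs $([t,v],[t,\pm v'])$.
Let $P_+$ be the gate $\pm X^z$ with $P_+\ket0=v$, and let $P_-=P_+Z_1$.
Then $P_\pm\ket0=v$ and $P_\pm X_1X_2\ket0=\pm v'$.
Moreover, $U_tP_\pm\equiv V_\pm K$ with $V_\pm=U_{t+1}G_{t+1}P'_\pm$, where $P'_\pm$ is the signed Pauli gate equal to $KP_\pm K$.
By Lemma~\ref{lem:subst} and~\eqref{eq:p3}, the pairs become $(V_\pm,V_\pm X_1X_2)$.
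These are equivalent to four terms of level $t+1$ that depend only on $t$ and $v$.

Put $\nu_t=2^{L+1-t}$.
We claim, by downward induction on $t$, that $\nu_t$ copies of a term of level $t$ together with $\nu_t$ blanks can be turned into $3\nu_t$ units.
Note that the rules preserve the sum of the amplitudes, whose absolute value here is at most $\nu_t$.
The resulting units therefore contain $\nu_t$ blanks again.

For $t=L$, there are two copies of $\pm X^z$.
If $z=0$, they are units.
Otherwise, (W6) inserts on the left the sign flip of $\ket z$, so $X^z\simeq-X^z$, and~\eqref{eq:p2} turns the two copies into a blank.
For $t<L$, expand all the copies, using half of the blanks.
This gives four groups of $\nu_{t+1}$ equal terms and leaves $\nu_{t+1}$ blanks.
Apply the induction hypothesis to the four groups in turn, reusing the blanks each time.

The case $t=0$ turns the list of $\mathcal W(U)$ into units with sum $2^{L+1}a$, which is the list of $\mathcal W_a$.
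At any time, each level contributes $O(1)$ distinct terms.
The number of pair operations is $O(\sum_t4^t\nu_t)=O(4^L)$, and each needs $2^L\poly(N)$ rule applications.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:enc}}

\textit{Construction.}---
Let $\rho_0=\rho(2N)$.
Amplify $Q$ by majority vote to error at most $2^{-\rho_0}$.
Let $U$ run the amplified circuit, copy its output to a fresh qubit, undo the amplified circuit, and flip the fresh qubit.
Then $a=\bra0U\ket0$ is the probability of the output $1$, so $|a-b|\le2^{-\rho_0}$.
For the trivial circuits, $a=b$.

The circuit $U$ has an even number of Hadamard gates.
Accompanying each of them by a Hadamard gate on one extra qubit therefore leaves $U$ unchanged.
Using swaps and padding by $KK$, we bring $U$ into the form~\eqref{eq:form}, where the number of qubits and $L\ge\rho_0$ are polynomials depending only on $N$.
Fix a polynomial bound on the descriptions of the words in Lemma~\ref{lem:dfs} and below, and choose $T$ as in Appendix~\ref{app:rules}.
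These choices do not depend on $k$, so we may now set $k=3L+2N$ and define
\[
\Enc_N(Q)=\Obf(\mathsf S(\mathcal W(U))).
\]

\textit{Decoding.}---
As an operator, $\mathcal W(U)$ is the identity on $\star$.
The algorithm of Lemma~\ref{lem:eval} thus accepts with probability $a^2/16$.
The decoder runs it $O(N)$ times and returns $1$ if at least a fraction $1/32$ of the runs accept.
Hoeffding's inequality gives the first property.

\textit{Security.}---
By Lemmas~\ref{lem:moves},~\ref{lem:rules}, and~\ref{lem:dfs}, changing $\mathcal W(U)$ to $\mathcal W_a$ costs $8^L\poly(N)2^{-k}=\poly(N)2^{-2N}$.
In the same way, the word used by $\Enc_N(b)$ can be changed to $\mathcal W_b$.

It remains to compare $\mathcal W_{a_1}$ with $\mathcal W_{a_2}$, where $a_1\ge a_2$ are $a$ and $b$ in some order.
The numbers of entries $+1$ differ by $\Delta=2^L(a_1-a_2)\le2^{L-\rho_0}$.
The first $2^L$ entries of the list of $\mathcal W_{a_1}$ are $+1$.
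Index them by pairs $(i,i')$ with $i\in\{0,1\}^{\rho_0}$ and $0\le i'<2^{L-\rho_0}$.
For uniform $\beta$, negate the entries with $i=\beta$ and $i'<\Delta$.
By Lemma~\ref{lem:trigger}, this costs $O(2^{-2N})$.
The new list is a rearrangement of that of $\mathcal W_{a_2}$.
Moving the negated entries to the end one at a time sorts it with $O(4^L)$ uses of~\eqref{eq:p1} and $O(1)$ runs.
The total cost is $\poly(N)2^{-2N}\le2^{-N}$ for large $N$.
\qed

\section{Learning tasks with classical data preparation}\label{app:learning}

\subsection{Quantum learnability and classical hardness}

The following reduction is the one that Ref.~\cite{gghl} uses with an assumed quantum obfuscator.

\begin{lemma}[Guessing an encoded bit]\label{lem:guess}
If a classical polynomial-time algorithm guesses a uniform bit $b$ from $\Enc_N(b)$ with probability $1/2+1/\poly(N)$ for all large $N$, then $\pBQP=\pBPP$.
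If a polynomial-size circuit family does so, then $\pBQP\subseteq\pPpoly$.
\end{lemma}

\begin{proof}
Let $Q$ have size less than $N$ and an unknown value $b$.
Choose a uniform bit $r$, and let $Q'$ be $Q$ with its output flipped if $r=1$.
Run the algorithm on $\Enc_N(Q')$ and add $r$ to its answer.
By Theorem~\ref{thm:enc}, its input is indistinguishable from an encoding of the uniform bit $b\oplus r$.
The result is therefore $b$ with probability at least $1/2+1/\poly(N)-2^{-N}$.
A majority vote finds $b$ with high probability, for every such $Q$.
In the nonuniform case, amplify further and fix the coins.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The protocol in the main text generates exact samples classically.
The quantum learner takes $M=N+\lceil\log_2(2/\delta)\rceil$ samples and decodes their features, repeating $\Dec_N$ so that all are correct except with probability $\delta/2$.
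The features are uniform, so they fail to span $\mathbb F_2^N$ with probability at most $2^{N-M}\le\delta/2$.
Gaussian elimination then recovers $s$, and $c_s$ is evaluated with $\Dec_N$.

Suppose that a classical algorithm predicts $c_s(x)$ as stated.
Given $\Enc_N(b)$ for uniform $b$, choose $s$ uniformly.
Unless $s=0$, put the given encoding at a position $i$ with $s_i=1$, and encode uniform bits $y_j$ at the other positions.
The resulting input is distributed as $\mathcal D_N$ and has label $b+\sum_{j\ne i}s_jy_j$.
The prediction thus gives a guess of $b$, and Lemma~\ref{lem:guess} yields $\pBQP=\pBPP$.

A classical learner gives such a predictor, because samples can be generated from $s$.
Hence statement 1 implies statement 3, which implies statement 2.
For the remaining implication, suppose that $\pBQP=\pBPP$.
Composing a quantum learner with its evaluator gives an algorithm that, from a training set and a fresh input, finds the label except with probability $\epsilon'$.
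By Markov's inequality, it is correct with probability at least $2/3$ on all but a fraction $3\epsilon'$ of these pairs.
A classical algorithm for this promise problem therefore predicts with error at most $4\epsilon'$.
Take $\epsilon'=\epsilon\delta/4$, and let the hypothesis consist of the training set and the coins of this algorithm.
By Markov's inequality again, this is a classical PAC learner, so statement 2 fails.

Finally, recall from Ref.~\cite{yamasaki} that $\mathsf{HeurFBQP}$ consists of the functions that a quantum algorithm computes with probability $1-\delta$ on a fraction $1-\epsilon$ of the inputs in time $\poly(N,1/\epsilon,1/\delta)$.
The class $\mathsf{HeurFBPP/poly}$ is its classical counterpart with advice.
The decoder places $(f_N,\mathcal D_N)$ in the first class.
If it is also in the second, then Lemma~\ref{lem:guess}, applied to the first feature, gives $\pBQP\subseteq\pPpoly$.
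Conversely, this inclusion gives classical circuits for each output bit of any $\mathsf{HeurFBQP}$ algorithm, correct on the inputs where that algorithm succeeds with probability $2/3$.
No quantumly advantageous function then exists.
\end{proof}

\subsection{Classical concepts under the uniform distribution}

\begin{theorem}[Advantage in training alone]\label{thm:concepts}
Suppose that Assumption~\ref{as} holds and $\pBQP\ne\pBPP$.
There is a classically samplable distribution of polynomial-size Boolean circuits with the following properties.
A polynomial-time quantum learner recovers every circuit in its support from uniform random examples with high probability.
No polynomial-time classical learner, even with membership queries, predicts a random target on a fresh uniform input with probability $2/3$ for all large $N$.
\end{theorem}

\begin{proof}
Choose a key $y\in\{0,1\}^N$ for a PRF $R_y:\{0,1\}^N\to\{0,1\}$.
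Let $e$ be its encoding~\eqref{eq:data}, padded to a length that is a power of two.
On input $(u,i,z)$, with $u\in\{0,1\}^3$ and $i$ an index into $e$, the concept outputs $e_i$ if $u=0$ and $R_y(z)$ otherwise.
Polynomially many examples reveal $e$ with high probability, and the quantum learner then decodes $y$.

Suppose that a classical learner predicts with probability $2/3$.
Given $(y,e)$, this experiment can be run classically.
If $e$ instead encodes an independent key, the security of the PRF bounds the success probability by $9/16+o(1)$.
Interpolate between the two experiments one key bit at a time.
Given $\Enc_N(b)$, choose $y$ and a position $j$ uniformly, and put the given encoding at position $j$.
Encode the bits of $y$ before that position and independent bits after it.
Guess $b=y_j$ if the learner succeeds, and $b=1-y_j$ otherwise.
The differences between consecutive experiments telescope, so the guess is correct with probability $1/2+\Omega(1/N)$.
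This contradicts Lemma~\ref{lem:guess}.
\end{proof}

\subsection{Obfuscation of pseudo-deterministic circuits}

\begin{proof}[Proof of Corollary~\ref{cor:qio}]
We use the standard passage from randomized encodings to obfuscation~\cite{applebaum,cltv}.
Let $Q$ have size at most $N$, and let $Q_z$ be $Q$ with the input $z$ hardwired.
The obfuscator outputs the iO of the classical program $z\mapsto\Enc_{3N}(Q_z;R(z))$, where the coins come from a PRF $R$, and both $R$ and this iO have strength $3N$.
The evaluator runs the program and applies $\Dec_{3N}$.
If $Q$ and $Q'$ compute the same function, Theorem~\ref{thm:enc} bounds the advantage between $\Enc_{3N}(Q_z)$ and $\Enc_{3N}(Q'_z)$ by $2^{1-3N}$ for every $z$.
Lemma~\ref{lem:table}, with $\ell=N$ and $k=2N$, bounds the advantage between the obfuscations by $O(2^{-2N})$.
Several output bits are handled one at a time.
\end{proof}

\end{document}
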